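# A Short Proof of a Corrected Ultimate Bound for Neural-Variable-Structure Consensus Control Under Duration-Limited DoS Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*— Khoshnevisan and Liu state that their neural-variable-structure controller drives the tracking errors of a nonlinear multi-agent system (MAS) exponentially to an explicit residual set under Denial-of-Service (DoS) attacks. We show that the printed radius is false, and give a short proof of a corrected theorem for the same controller. We keep their standing bounds on disturbances and neural weights, and the limit on attack length that their proof uses. Both operating modes are written as one stable linear system with an additive input. A single differential inequality then gives, on every graph, an explicit radius in terms of the neighbor coupling. Uniform ultimate boundedness is proved for graphs without directed cycles, and for all graphs when the attack frequency and the leader's state derivative are bounded. It remains open for cyclic graphs when that derivative is unbounded.

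## 1 INTRODUCTION

STABILITY under DoS is commonly proved by estimating a Lyapunov function separately during and between attacks, and then summing over the switching instants. De Persis and Tesi [2], [3] developed this method for linear plants. Following Tabuada [4], they regard the difference between the current and the last transmitted state as a perturbation of the nominal loop.

Khoshnevisan and Liu [1] apply the two-mode method to heterogeneous nonlinear MASs with a noninvertible input matrix. Their main result, [1, Theorem 4], rests on an observer theorem, an attack-free theorem, a hold-error lemma, an under-attack theorem and a geometric summation. We know of no other proof. However, the attack-free step discards a coupling term that can be positive, and the resulting radius is incorrect. The theorem therefore cannot be proved as printed. This note contributes the following:

1) **One estimate for both modes:**

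Under the standing bounds and the attack-length limit of [1], Theorem 1 gives exponential convergence to an explicit radius on every graph. As in [1], this radius depends on the neighbors' errors. No observer analysis, gain inequality or summation over attacks is needed.

2) **A radius independent of the trajectory:**

Under the same hypotheses, Theorem 2 gives uniform ultimate boundedness if the graph is acyclic, or if the attack frequency and the leader's state derivative are bounded.

3) **Counterexamples that force the corrections:**

One exact solution violates the printed radius. Another shows that the attack-length limit cannot be dropped.

We take the hold-error viewpoint from [2], [4], and Lemma 1 is our version of [1, Lemma 1]. The other borrowed ideas are the standard perturbation and cascade estimates [5, Ch. 9], Halanay's inequality [6], and an interpolation argument of Landau type [7]. No result of [1] is invoked.

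Section 2 fixes the model and Section 3 contains the proofs. Section 4 gives the counterexamples, and Sections 5 and 6 discuss the scope of the results.

## 2 PROBLEM FORMULATION: THE MAS AND THE ATTACKS

Norms are Euclidean or spectral, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. Solutions are locally absolutely continuous on $[0,\infty)$, and differential relations hold almost everywhere.

### 2.1 Communication topology

Node $0$ is the leader and nodes $1,\dots,N$ are followers. We put $\alpha_{ij}=1$ if $i$ receives from $j$, and $\alpha_{ij}=0$ otherwise. Throughout, the leader receives from nobody and the graph has a spanning tree rooted at the leader. Thus $h_i=\sum_j\alpha_{ij}\ge1$ for every follower.

### 2.2 Agent models

The followers and the leader obey

$$\dot X_i=A_iX_i+B_iu_i+\mathbf e_n\big(\eta_i^T\varphi(X_i)+\omega_i\big),\qquad \dot X_0=A_0X_0+\mathbf e_nf_0(X_0). \tag{1}$$

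Here $X_i=(x_{1i},\dots,x_{ni})^T$ and $B_i=b_i\mathbf e_n$. The matrix $A_i$ has ones on its superdiagonal, $a_i$ in position $(n,n)$, and zeros elsewhere. The vector $\varphi(X_i)\in\mathbb R^{nm}$ lists each $\tanh x_{li}$ exactly $m$ times. For a constant offset $D_0$, the tracking errors are $E_i=X_i-X_0-iD_0$. In particular, $E_0=0$.

### 2.3 DoS model

Each follower is attacked on its own sequence of disjoint intervals $[t_k,t_k+\Delta_k)$. We put $s_i(t)=t_k$ on such an interval, and $s_i(t)=t$ at all other times. The following two constraints appear in [1].

**Assumption 1:** (Frequency) At most $n_0+(t-\tau)/\tau_D$ attacks on a follower begin in any interval $[\tau,t)$.

**Assumption 2:** (Energy) The attacked part of $[\tau,t)$ has length at most $(t-\tau)/T$, where $T\ge1$ is an integer.

Our proofs never use Assumption 2, and use Assumption 1 only for cyclic graphs.

## 3 ANALYSIS OF THE NEURAL-VARIABLE-STRUCTURE CONTROLLER

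### 3.1 Controller and closed-loop equation

Let $\psi_i>0$, and let $P_i$ be a symmetric positive definite solution of

$$P_iA_i+A_i^TP_i-M_i+\psi_iI=0,\qquad M_i=h_iP_iB_iB_i^TP_i. \tag{2}$$

With $\tanh$ acting entrywise, the control law of [1] is

$$\begin{aligned}
u_{ia}&=-\tfrac{h_i}{2}B_i^TP_iE_i+c_i+B_i^T\hat u_{di}+B_i^T(B_iB_i^T+\varepsilon)^{-1}\bar u_{ia},\\
c_i&=\tfrac12\sum_j\alpha_{ij}B_i^TP_i\operatorname{diag}(\tanh(P_iE_i))\,(E_j-K_C\bar E_j),\\
\bar u_{ia}&=-\mathbf e_n\hat\eta_i^T\varphi(X_i)-K_u\tanh(P_iE_i)-\ell_i,\\
\ell_i&=(A_i-A_0)X_0+iA_iD_0-\mathbf e_nf_0(X_0).
\end{aligned}\tag{3}$$

We call $c_i$ the coupling. The entries of $\bar E_j$ are $\bar E_{jl}=E_{jl}\tanh(\varrho E_{jl})$, with $\varrho>1$. The matrices $\varepsilon$ and $K_C-I$ are diagonal and positive definite. The observer output is $\hat u_{di}=-K_{oi}\tanh(P_i(X_i-\hat X_i))$, where $\hat X_i$ solves [1, (21)]. That equation plays no role in our proofs.

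During an attack the input is held and learning stops:

$$u_i(t)=u_{ia}(s_i(t)),\qquad K_\eta\dot{\hat\eta}_i=\begin{cases}y_i\,\varphi(X_i)&\text{outside attacks},\\0&\text{during attacks},\end{cases} \tag{4}$$

where $y_i=\mathbf e_n^TP_iE_i$ and $K_\eta$ is positive definite. The gains may depend on $i$.

Write $\tilde\eta_i=\hat\eta_i-\eta_i$ and $u_{di}=\varepsilon(B_iB_i^T+\varepsilon)^{-1}\bar u_{ia}$. The standing bounds of [1], assumed for all $t\ge0$, are

$$|\omega_i|\le\omega_i^*,\quad \|\eta_i\|\le\eta_i^*,\quad \|\tilde\eta_i\|\le\varepsilon_i^*,\quad \|u_{di}\|\le\sigma_{di}^*,\quad \|B_iB_i^T\hat u_{di}-u_{di}\|\le u_{di}^*. \tag{5}$$

The fourth bound makes $\bar u_{ia}$ bounded, and hence $\ell_i$ is bounded. We fix a constant $\ell_i^*$ with $\|\ell_i(t)-\ell_i(s_i(t))\|\le\ell_i^*$.

Let $W_i=E_i^TP_iE_i$ and $V_i=W_i+\tilde\eta_i^TK_\eta\tilde\eta_i$. The claim of [1, Theorem 4] is that the errors are uniformly ultimately bounded and that $V_i$ converges exponentially to $[0,\kappa\rho^*]$, where

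$$\kappa=1+\frac{2e^{\chi_0(1-1/T)n_0\tau_D}}{1-e^{-\chi_0(1-1/T)\tau_D}},\qquad \rho^*=\max\Big\{\|K_\eta\|\varepsilon_i^{*2},\frac{v_1}{\chi_1}\Big\}. \tag{6}$$

Here $\chi_0=\|K_\eta\|$. The quantities $\chi_1$ and $v_1$ come from [1, Theorem 3], and $v_1$ depends on the errors at the attack instants.

We now put both modes into one equation, omitting the index $i$ where no confusion can arise. With $\bar A=A-\frac h2BB^TP$, equation (2) reads

$$P\bar A+\bar A^TP=-\psi I. \tag{7}$$

Let $s=s(t)$ and $\Pi(t)=E(t)-E(s)$. Substituting (3) and (4) into (1), and using $BB^T(BB^T+\varepsilon)^{-1}\bar u_a=\bar u_a-u_d$, gives

$$\begin{aligned}\dot E(t)&=A\Pi(t)+\bar AE(s)+Bc(s)+r(t)\\&=\bar AE(t)+\tfrac h2BB^TP\,\Pi(t)+Bc(s)+r(t),\end{aligned}\tag{8}$$

where

$$\begin{aligned}r(t)={}&\big[BB^T\hat u_d-u_d-K_u\tanh(PE)\big](s)+\ell(t)-\ell(s)\\&+\mathbf e_n\big[\omega(t)+\eta^T\varphi(X(t))-\hat\eta(s)^T\varphi(X(s))\big].\end{aligned}$$

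Since $\|\varphi\|\le\sqrt{nm}$, the bounds (5) yield

$$\|r\|\le r^*:=u_d^*+\sqrt n\,\|K_u\|+\ell^*+\omega^*+\sqrt{nm}\,(2\eta^*+\varepsilon^*). \tag{9}$$

### 3.2 Analysis of one follower under DoS attacks

#### 3.2.1 Admissible attacks

**Assumption 3:** (Length) For some constant $\Delta^*\ge0$, every attack on every follower $i$ satisfies

$$\Delta_k\big(1+\|E_i(t_k)\|+|c_i(t_k)|\big)\le\Delta^*. \tag{10}$$

**Remark 1:** The statement of [1, Theorem 4] does not list a length restriction, but its proof uses one. Conditions [1, (44), (53)] and $\ln(1+x)\le x$ give $\Delta_k\delta_{1k}\le\zeta_{1i}/\|M_i\|$ for a design constant $\zeta_{1i}$. With its terms read in norm, $\delta_{1k}$ in [1, (46)] is at least a fixed positive multiple of the bracket in (10). Hence those conditions imply Assumption 3. We do not require $\Delta^*$ to be small.

**Remark 2:** If Assumption 2 holds on every interval with $T\ge2$, then $\Delta_k\le\Delta_k/T$. There are then no attacks, and Assumption 3 is automatic. If instead $T=1$, or Assumption 2 is imposed only for $\tau=0$, the errors can be unbounded without Assumption 3 (Section 4.3).

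**Lemma 1:** Under (5) and Assumption 3, for all $t\ge0$,

$$\|\Pi_i(t)\|\le\pi_i:=\Delta^*e^{\|A_i\|\Delta^*}\max\{\|\bar A_i\|,|b_i|,r_i^*\}. \tag{11}$$

**Proof:** Outside attacks $\Pi=0$. During an attack, the first line of (8) gives

$$\Pi(t)=\int_{t_k}^te^{A(t-\tau)}\big[\bar AE(t_k)+Bc(t_k)+r(\tau)\big]\,d\tau.$$

Now apply (9) and (10), noting that $\Delta_k\le\Delta^*$. ∎

#### 3.2.2 The corrected bound

**Theorem 1:** Consider (1)–(4) on any graph, under (5) and Assumption 3. If $|c_i|\le c_i^*$ on $[0,t]$, then

$$V_i(t)\le V_i(0)e^{-\lambda_it}+\rho_{0i}+\rho_{1i}, \tag{12}$$

where, with $w_i=\|M_i\|\pi_i+2\|P_i\|r_i^*$,

$$\lambda_i=\frac{\psi_i}{2\|P_i\|},\qquad \rho_{0i}=\|K_\eta\|\varepsilon_i^{*2},\qquad \rho_{1i}=\frac{\|P_i\|}{\psi_i^2}\big(w_i+2\|P_iB_i\|c_i^*\big)^2.$$

**Proof:** By (7), the second line of (8), (9) and (11),

$$\dot W\le-\psi\|E\|^2+w\|E\|+2b\,y(t)\,c(s). \tag{13}$$

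We have $|by|\le\|PB\|\|E\|$ and $W\le\|P\|\|E\|^2$. Young's inequality therefore gives

$$\dot W\le-\lambda W+\frac{\big(w+2\|PB\|\,|c(s)|\big)^2}{2\psi}. \tag{14}$$

On $[0,t]$ the right side is at most $-\lambda(W-\rho_1)$, so $W(t)\le W(0)e^{-\lambda t}+\rho_1$. Finally, $W\le V\le W+\rho_0$ by (5). ∎

**Remark 3:** The radius in (12) is at most $2\max\{\rho_{0i},\rho_{1i}\}$. This has the form (6), with the same first level and with $2$ in place of $\kappa>3$. The second level has changed, and Section 4.2 shows that the printed one cannot be kept.

### 3.3 Analysis of the whole network under DoS attacks

We now remove the dependence on $c_i^*$. Let (5) and Assumption 3 hold. The letter $C$ denotes constants that depend only on the system data, the gains and the assumed bounds. They do not depend on the initial state or on the particular attack pattern. Put

$$L=1+2\Delta^*,\qquad R(t)=1+\max_j\ \max_{\max\{0,t-L\}\le\tau\le t}\|E_j(\tau)\|.$$

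Equations (3), (8) and (9) give

$$|c_i|\le C\sum_j\alpha_{ij}\|E_j\|,\qquad \|\dot E_i(\tau)\|\le CR(t)\quad\text{for }\max\{0,t-1-\Delta^*\}\le\tau\le t. \tag{15}$$

The next two lemmas are needed only for cyclic graphs.

**Lemma 2:** All entries in the first and last columns of $P$ are positive.

**Proof:** The case $n=1$ is clear, so let $n\ge2$. By (7), $\bar A$ is Hurwitz. Its characteristic polynomial

$$z^n-az^{n-1}+\tfrac12hb^2\sum_lP_{nl}z^{l-1}$$

thus has positive coefficients. Together with $P_{nn}>0$, this gives $b\ne0$, $P_{nl}>0$ for all $l$, and $hb^2P_{nn}>a$. The first column of (2) now gives $P_{l1}=hb^2P_{l+1,n}P_{n1}>0$ for $l\le n-2$, and $P_{n-1,1}=(hb^2P_{nn}-a)P_{n1}>0$. ∎

**Lemma 3:** If in addition Assumption 1 holds and $\dot X_0$ is bounded, then

$$b_i\,y_i(t)\,c_i(s_i(t))\le CR(t)^{3/2}\qquad(t\ge L).$$

**Proof:** Write $R=R(t)$ and $s=s(t)$. We have $|c(s)|\le CR$ by (15), and $|y(t)-y(s)|\le C$ by Lemma 1. It is therefore enough to bound $b\,y(s)c(s)$.

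We first show that $y(s)$ and $X(s)$ cannot both be large, because the weights would then move too far. Let $x$ be a coordinate of $X$ of largest modulus at time $s$, and put $Y=\min\{|y(s)|,|x(s)|\}$. We claim that $Y\le C\sqrt R$, and may assume $Y\ge2$.

By (15) and the bound on $\dot X_0$, both $y$ and $x$ have Lipschitz constant $C_1R$ on $[s-1,s]$, for a constant $C_1\ge\|P\|$. The interval $J=[s-Y/(2C_1R),s]$ has length at most $1/2$. On $J$, both functions keep their signs and have modulus at least $Y/2$.

By Lemma 1, any attack meeting $J$ satisfies $Y/2\le\|P\|(\|E(t_k)\|+\pi)$. By (10), it lasts at most $C/Y$. At most $n_0+1+1/\tau_D$ attacks meet $J$, and the weights are frozen during them. On the rest of $J$, one component of $K_\eta\dot{\hat\eta}$ equals $y\tanh x$, which has constant sign and modulus at least $Y/4$. Integrating over $J$ and using (5),

$$2\|K_\eta\|\varepsilon^*\ge\frac Y4\Big(\frac{Y}{2C_1R}-\frac CY\Big).$$

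Thus $Y^2\le CR$, as claimed.

All signals are now evaluated at $s$. If $|y|\le C\sqrt R$, the lemma follows from $|c|\le CR$. Otherwise $\|X\|\le C\sqrt R$. The coordinates $x_{20},\dots,x_{n0}$ are entries of $\dot X_0$, so they are bounded, and

$$\|PE+x_{10}P\mathbf e_1\|\le C\sqrt R.$$

By Lemma 2, either $|x_{10}|\le C\sqrt R$ or all entries of $PE$ have the same sign. In the first case we again have $|y|\le C\sqrt R$. In the second case, consider

$$byc=\frac{b^2}{2}\sum_{j,l}\alpha_{ij}\big[P_{nl}\,y\tanh((PE)_l)\big]\big[E_{jl}-(K_C)_{ll}\bar E_{jl}\big].$$

The first bracket lies in $[0,CR]$ by Lemma 2. The second is at most $|E_{jl}|(1-\tanh|E_{jl}|)\le1$. Hence $byc\le CR$. ∎

**Theorem 2:** Consider (1)–(4) under (5) and Assumption 3. Suppose that either

(a) the graph has no directed cycle, or

(b) Assumption 1 holds and $\dot X_0$ is bounded.

Then there are $C,\mu>0$, independent of the initial state and the attack pattern, such that

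$$\sum_iV_i(t)\le Ce^{-\mu t}\sum_iV_i(0)+C\qquad(t\ge0). \tag{16}$$

**Proof:** Let $\lambda=\min_i\lambda_i$. We find a combination $U$ of the $W_i$, with positive coefficients, such that

$$\dot U(t)\le-\lambda U(t)+\tfrac\lambda2\bar U(t)+C_2\quad(t\ge L),\qquad \bar U(t)=\max_{[t-L,t]}U. \tag{17}$$

In case (a), let $p(i)$ be the length of the longest path from the leader to $i$. Put $U=\sum_i\theta^{p(i)}W_i$, where $0<\theta\le1$. Since $\alpha_{ij}=1$ implies $p(j)<p(i)$, inequalities (14) and (15) give $\dot U\le-\lambda U+C\theta\bar U+C$, with $C$ independent of $\theta$. A small $\theta$ gives (17).

In case (b), put $U=\sum_iW_i$. By (13) and Lemma 3,

$$\dot U\le-\lambda U+CR^{3/2}\le-\lambda U+C\bar U^{3/4}+C.$$

Young's inequality gives (17).

We finish with Halanay's comparison. Let $\mu>0$ solve $\mu+\frac\lambda2e^{\mu L}=\lambda$. The function

$$Z(t)=\bar U(L)e^{-\mu(t-L)}+2C_2/\lambda$$

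satisfies (17) with equality and dominates $U$ on $[0,L]$. Suppose that $U-Z$ first reaches a level $\epsilon>0$ at time $t'$. On $[L,t']$ we have $(U-Z)'\le-\lambda(U-Z)+\lambda\epsilon/2$, so $(U-Z)(t')\le\epsilon/2$, a contradiction. Thus $U\le Z$.

On $[0,L]$, (15) and Gronwall's inequality give $\bar U(L)\le C(1+U(0))$. Since $W_i\le V_i\le W_i+\rho_{0i}$, estimate (16) follows. ∎

## 4 COUNTEREXAMPLES AND ANALYSIS

### 4.1 Model and controller parameters

Take $n=m=1$, $A_0=A_i=0$, $b_i=h_i=1$, $f_0=0$ and $\eta_i=\hat\eta_i(0)=0$. Then $\psi_i=P_i^2$, and the choice $K_\eta=\psi_iP_i^{-1}$ made in [1] equals $P_i$. For $0<\delta\le1$, take $P_i\ge2\delta$ and the values in Table 1. There $\varepsilon_0$ bounds the variation of $f_0$, as in [1, (42)].

TABLE 1. PARAMETERS OF BOTH EXAMPLES

| $\varepsilon$ | $K_C,\ \varrho$ | $K_u$ | $K_{oi}$ | $\sigma_{di}^*$ | $u_{di}^*$ | $\omega_i^*$ | $\eta_i^*,\ \varepsilon_i^*,\ \varepsilon_0$ |
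|---|---|---|---|---|---|---|---|
| $1/7$ | $2$ | $\delta$ | $\delta/4$ | $\delta/8$ | $3\delta/8$ | $5\delta/8$ | $\delta/32$ |

The gain conditions of [1] hold, since $K_u=\omega_i^*+u_{di}^*$ and $K_{oi}>\frac54(\sigma_{di}^*+2\eta_i^*)$. In [1, (54)], where $\psi_i$ is written $\gamma_i$, set $\zeta_{1i}$ and the four constants from Young's inequality equal to $\psi_i/20$. That condition then holds, with $\chi_1=\frac34P_i-\delta\ge P_i/4$.

As long as $\hat\eta_i=0$,

$$u_{ia}=-\tfrac12P_iE_i+c_i+\hat u_{di}-\tfrac78\delta\tanh(P_iE_i),\qquad |\hat u_{di}|\le\delta/4,\qquad |u_{di}|\le\delta/8.$$

In both examples we prescribe $X_i$ so that the weights stay at zero. This determines the observer state and the input, and we define $\omega_i=\dot X_i-u_i$. Of the bounds (5), only $|\omega_i|\le5\delta/8$ remains to be checked.

### 4.2 Failure of the printed radius

Use the graph $0\to1\to2$, and put

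$$z=\tfrac1{32}\big(1-2\tanh\tfrac14\big)>0,\qquad P_1=2\delta,\qquad P_2=z^{-1}\operatorname{artanh}\tfrac14>8.$$

Take $X_0\equiv z-\frac14$, $D_0=\frac18-z$ and $X_1\equiv X_2\equiv0$. Then $E_1=\frac18$ and $E_2=z$. The weights do not move, because $\varphi(0)=0$.

We have $c_1=0$. Also $E_1-2\bar E_1=4z$ and $\tanh(P_2E_2)=\frac14$, so $c_2=\frac12P_2E_2$. The coupling thus cancels the linear feedback of follower 2 exactly. For every attack pattern,

$$|\omega_1|\le\tfrac\delta8+\tfrac\delta4+\tfrac{7\delta}{32}<\tfrac{5\delta}8,\qquad |\omega_2|\le\tfrac\delta4+\tfrac{7\delta}{32}<\tfrac{5\delta}8.$$

This includes the empty pattern and arbitrarily short attacks.

By its definition in [1, Theorem 3], $v_1$ is at most the expression [1, (55)]. For follower 2, that expression is

$$20\Big[P_2^2\big(\tanh(P_2E_2)(E_1-2\bar E_1)-E_2\big)^2+\hat u_{d2}^2+\sigma_{d2}^{*2}+\varepsilon_2^{*2}+(\omega_2^*+\varepsilon_0)^2\Big].$$

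Its first term vanishes at every instant, so $v_1\le11\delta^2$. Fix $n_0$, $\tau_D$ and $T\ge2$. The printed radius $\kappa\rho^*$ for follower 2 is then $O(\delta^2)$, whereas $V_2\equiv P_2z^2>0$ does not depend on $\delta$. For small $\delta$, this contradicts [1, Theorem 4]. With no attacks, it also contradicts the convergence to zero asserted in [1, Theorem 2].

### 4.3 Unbounded errors without a length limit

Take one follower, with $X_0\equiv0$ and $D_0=0$. Let $\Delta_k=k$. If the $t_k$ grow fast enough, Assumption 1 holds with $n_0=1$, and Assumption 2 holds for $\tau=0$ and any prescribed $T$. For $T=1$ it holds on every interval.

Let $X_1=E_1$ vanish outside attacks. On each attack, let it rise with slope $\delta/4$ for half the time and then return with slope $-\delta/4$. The weights stay at zero, and $E_1(s_1(t))=0$ for all $t$. Hence $|u_1|\le\delta/4$ and $|\omega_1|\le\delta/2$. All of (5) holds, but $E_1$ reaches $k\delta/8$ during the $k$th attack.

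## 5 DISCUSSION

The proof is short because the Riccati equation is already a Lyapunov equation for the linear part of the controller. Under (5), the neural, observer and variable-structure terms form one bounded input. Under the length limit, holding the control adds another. The two modes then need no separate treatment, and only the coupling requires further work.

The results differ from the claims of [1] in two respects. First, the radius has changed, which Section 4.2 shows to be unavoidable. Second, for a cyclic graph with unbounded $\dot X_0$, we prove only the coupling-dependent estimate (12). We neither prove nor disprove uniform ultimate boundedness in that case. The leader-predecessor topology simulated in [1] is acyclic, so case (a) of Theorem 2 applies to it.

As in [1], the bound on $\tilde\eta_i$ is a hypothesis on the solution, and we do not derive it from the adaptive law. Case (b) of Theorem 2 relies on it strongly, since it shows that the errors cannot diverge while the weights remain bounded.

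## 6 CONCLUSION

The radius in [1, Theorem 4] is incorrect. Under the standing bounds and the attack-length limit of that paper, one differential inequality gives a corrected, coupling-dependent radius on every graph. The errors are uniformly ultimately bounded on acyclic graphs, and on all graphs when the attack frequency and $\dot X_0$ are bounded. Removing the restriction on $\dot X_0$ for cyclic graphs remains open.
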